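# Minimax estimation under covariate shift with fewer samples than dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under covariate shift, labeled data come from a training distribution and unlabeled data come from a test distribution. We consider the estimation of the test mean of an arbitrary bounded outcome when the log density ratio is linear in $d$ features and the training distribution is unknown. Existing guarantees for this problem require at least order $d$ samples, the cost of learning the ratio. We show that fewer samples suffice. For features with light tails, the sample complexity at a fixed accuracy $\varepsilon$ is $d^{1-\Theta(1/\log(1/\varepsilon))}$ when the covariance matrix is well conditioned, and $d^{1-\Theta(\varepsilon)}$ without that assumption. In both cases, consistent estimation from $n$ samples is possible if and only if $d\le n^{1+o(1)}$. The estimator extrapolates the regularization path of a population balancing problem by means of unbiased statistics indexed by trees, and it runs in almost linear time. The matching lower bounds already hold for Gaussian features and halfspace labels. For two isotropic Gaussian distributions, we give upper and lower bounds of the same form for every $n$ and $d$.

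*Some key words*: Covariate shift; Density ratio model; Exponential tilting; Minimax rate; Propensity score; Sublinear sample complexity.

## 1 Introduction

Covariate shift (Shimodaira, 2000) is a basic model for a change between training and deployment. A feature vector $X\in\mathbb R^d$ has law $P$ in the training population and law $Q$ in the test population. The conditional law of the outcome $Y$ given $X$ is the same in both. A standard specification of the shift is

$$\frac{dQ}{dP}(x)=\exp(\alpha+\beta^\top x),\tag{1}$$

where $\alpha$, $\beta$ and $P$ are unknown. Model (1) holds for any two members of an exponential family with sufficient statistic $X$. It is also equivalent to a logistic regression of the population indicator on $X$ (Prentice and Pyke, 1979; Qin, 1998).

Adil and Błasiok (2025) isolated the core task, which they call covariate-shifted mean estimation. Given labeled data from $P$ and unlabeled data from $Q$, how many samples are needed to estimate the test mean of an arbitrary bounded outcome within $\varepsilon$? They proved that $O(d/\varepsilon^2)$ samples suffice for isotropic Gaussians and $O(p^2/\varepsilon^2)$ for general Gaussians in $\mathbb R^p$. Under their regularity conditions, order $d/\varepsilon^8$ samples suffice for exponential families. Each method first learns the density ratio, so each bound is at least linear in the number of parameters. The optimal dependence on the dimension was left undetermined.

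The same task arises in treatment effect estimation with a logistic propensity score. With no outcome model, Su *et al.* (2023) and Lin *et al.* (2024) obtained root-$n$ inference for $n\gtrsim d^{3/2}$, up to logarithms. Results for $n<d$ use more structure. Celentano and Wainwright (2023) treated Gaussian features with known covariance and a linear outcome model. Chen *et al.* (2024) treated generalized linear models with Gaussian or Gaussian-like designs. Both take $d$ proportional to $n$.

The closest methodological work is that of Kong and Valiant (2018). They estimated the noise variance of a linear model with unknown covariance from a sublinear sample, using polynomial approximation and statistics indexed by paths. They obtained optimal exponents of the forms $1-\Theta(1/\log(1/\varepsilon))$ and $1-\Theta(\sqrt\varepsilon)$, and an extension to logistic classification with Gaussian features. Verzelen and Gassiat (2018) proved a related impossibility result. Those arguments reduce the target to a quadratic form in an inverse covariance matrix. Under (1) with unknown $P$, the target depends on moments of every order, and no such reduction is available.

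In this paper, we determine how the sample complexity under (1) depends on the dimension, with no parametric form for $P$ and no model for the outcome. We show that the target is an analytic function of a ridge penalty, on a domain that does not depend on $d$. Its Taylor coefficients at infinite penalty are sums over trees. A tree with $k$ edges can be estimated from order $d^{k/(k+1)}$ samples, and analytic continuation carries these estimates to penalty zero. For the lower bound, we pass the shift through a chain of random rotations and show that each link loses all but a small fraction of the information. To our knowledge, these are the first sublinear upper bounds for this problem, and the first lower bounds that match in their dependence on $d$.

Section 2 describes the data and the risk. Section 3 constructs the estimator and states the theorems. Section 4 gives two applications, and Section 5 discusses what remains open. The proofs are in the Appendix.

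## 2 Notation and data structure

The labeled data are $n$ independent copies of $(X,Y)$, where $X\sim P$ and $|Y|\le1$. The unlabeled data are $n$ independent copies of $\tilde X\sim Q$, independent of the labeled data. With $f(x)=\mathsf E(Y\mid X=x)$, the target is

$$\tau=\mathsf E f(\tilde X).$$

The function $f$ is unrestricted, and deterministic labels $Y=f(X)$ are included. Write

$$\mu=\mathsf EX,\qquad \nu=\mathsf E\tilde X,\qquad \Sigma=\mathrm{Cov}(X),\qquad W=X-\nu .$$

For a class of models, the minimax risk is $R(n,d)=\inf_{\hat\tau}\sup\mathsf E|\hat\tau-\tau|$. The sample complexity $n^*(d,\varepsilon)$ is the least $n$ with $R(n,d)\le\varepsilon$.

We use $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, and $[w^j]G(w)$ for the coefficient of $w^j$ in a power series $G$.

## 3 Main results

### 3.1 Identification of the target

Define

$$F(b)=\mathsf E\,e^{b^\top W},\qquad F_Y(b)=\mathsf E\,Ye^{b^\top W}.$$

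By (1), $dQ/dP=e^{\beta^\top W}/F(\beta)$. Therefore

$$\nabla F(\beta)=F(\beta)\,\mathsf E(\tilde X-\nu)=0,\qquad \tau=F_Y(\beta)/F(\beta).\tag{2}$$

Thus $P$ and the mean of the unlabeled population determine both the slope and the intercept in (1). Minimizing the convex function $F$ is the population version of entropy balancing (Hainmueller, 2012).

The vector $\beta$ cannot be estimated consistently when $n=o(d)$. We estimate the two scalars in (2) directly. It is enough to treat $F_Y(\beta)$, since $F(\beta)$ is the case $Y\equiv1$.

### 3.2 Estimation along the regularization path

Let $b(\lambda)$ solve the penalized equation

$$\nabla F(b)+\lambda b=0.\tag{3}$$

Then $b(0)=\beta$ and $b(\infty)=0$. With $z=1/\lambda$, equation (3) becomes

$$b=-z\sum_{j\ge0}\frac1{j!}\mathsf E\{W(W^\top b)^j\}.$$

Repeated substitution gives a tree expansion, as in the formal inversion of power series (Bass *et al.*, 1982). Let $\mathcal T_k$ be the set of rooted trees with $k$ edges in which the children of each vertex are ordered, so that $|\mathcal T_k|\le4^k$. Let $\mathrm{ch}(v)$ be the number of children of $v$. Attach an independent copy $(W_v,Y_v)$ of $(W,Y)$ to each vertex, and put

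$$t(T)=\mathsf E\Big\{Y_{\rm root}\prod_{uv\text{ an edge of }T}W_u^\top W_v\Big\}.$$

For small $|z|$,

$$F_Y\{b(1/z)\}=\sum_{k\ge0}a_kz^k,\qquad a_k=(-1)^k\sum_{T\in\mathcal T_k}\frac{t(T)}{\prod_v\mathrm{ch}(v)!}.\tag{4}$$

We need the value at $z=\infty$, far outside the disc where (4) is known to converge. We reach it by a change of variable, following the interpolation method of Barvinok (2016, Section 2.2), who uses the first map below.

Let $\kappa\ge0$ be a given lower bound on the eigenvalues of $\Sigma$. Fix a small constant $h>0$ and put $A=e^{1/h}-1$. Define

$$\begin{aligned}
y(w)&=h\log\{1+A(1-w)\}, & q&=0, &&\text{if }\kappa>0,\\
y(w)&=\big[h\log\{1+A\sqrt{1-w}\}\big]^4, & q&=3, &&\text{if }\kappa=0,
\end{aligned}\tag{5}$$

using principal branches. Set $z(w)=1/y(w)-1$, so that $z(0)=0$. For an integer $K\ge1$, we approximate $F_Y(\beta)$ by $\sum_{k=0}^K\omega_ka_k$, where

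$$\omega_k=\binom{K+q}{q}^{-1}[w^K]\,\frac{z(w)^k}{(1-w)^{q+1}}.\tag{6}$$

These weights do not depend on the data or on $d$.

### 3.3 The algorithm

Assume $n\ge2K$ and let $m=\lfloor n/(2K)\rfloor$.

**Algorithm 1.**

*Step 1.* For each tree $T$ with at most $K$ edges, allocate disjoint groups of observations as follows. Each vertex $v$ receives $m$ labeled points $(X_{v,i},Y_{v,i})$. Each pair of a vertex $v$ and an incident edge $e$ receives $m$ unlabeled points $\tilde X_{v,e,i}$. Put $W_{v,e,i}=X_{v,i}-\tilde X_{v,e,i}$.

*Step 2.* Work upward from the leaves. At a vertex $v$ with parent edge $e$, compute

$$\hat M_v=\frac1m\sum_{i=1}^mW_{v,e,i}\prod_{u\text{ a child of }v}W_{v,uv,i}^\top\hat M_u .$$

At the root, use the same formula with $Y_{v,i}$ in place of $W_{v,e,i}$. Call the result $\hat t(T)$.

*Step 3.* Substitute $\hat t(T)$ in (4) to get $\hat a_k$, and set $\hat F_Y=\sum_{k\le K}\omega_k\hat a_k$. Compute $\hat F$ in the same way with all labels equal to one.

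*Step 4.* Return $\hat\tau=\hat F_Y/\hat F$, clipped to $[-1,1]$. If $\hat F\le0$, return zero.

Different trees may reuse the same data. The cost is $O(4^Knd)$ arithmetic operations. The rates below are attained with $K=O(\log n/\log\log n)$, for which the cost is $n^{1+o(1)}d$.

### 3.4 Minimax properties

Fix $B>0$, $L>1$ and $\kappa\in[0,1)$. We use three conditions.

*C1.* Model (1) holds with $|\beta|\le B$.

*C2.* The matrix $\Sigma$ is nonsingular and $\kappa I\preceq\Sigma\preceq I$.

*C3.* $\mathsf E\exp\{u^\top(X-\mu)\}\le L$ whenever $u^\top\Sigma u\le4B^2$.

When $\kappa=0$, the condition number of $\Sigma$ is arbitrary. Condition C3 holds, for a suitable $L$, whenever $\Sigma^{-1/2}(X-\mu)$ is sub-Gaussian. It requires neither a density nor independent coordinates. Every Gaussian law satisfies it if $L\ge e^{2B^2}$.

Let $R_\kappa(n,d)$ be the minimax risk under C1–C3. From now on, $c$ and $C$ are positive constants that depend only on $(B,L,\kappa)$ and may change from line to line.

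**Theorem 1** (Upper bound). *Suppose that C1–C3 hold. There is a choice of $h$, depending only on $(B,L,\kappa)$, such that for all $K\ge1$ and $n\ge2K$, Algorithm 1 satisfies*

$$\mathsf E|\hat\tau-\tau|\le Ce_K+\frac{\{CK^5(1+d/n)\}^{K/2}}{\sqrt n},\qquad e_K=\begin{cases}e^{-cK},&\kappa>0,\\ 1/K,&\kappa=0.\end{cases}$$

**Theorem 2** (Lower bound). *Let $L\ge e^{2B^2}$. If $k\ge1$ is an integer and $d\ge Ck\,n^{1+1/k}$, then*

$$R_\kappa(n,d)\ge\begin{cases}ce^{-Ck},&\kappa>0,\\ c/k,&\kappa=0.\end{cases}$$

*This holds even if $P$ and $Q$ are Gaussian with a common unknown covariance and $Y$ is the sign of a linear function of $X$.*

Next, let $R_G(n,d)$ be the minimax risk when $P=N(\mu,I)$ and $Q=N(\nu,I)$, with both means unknown and $|\nu-\mu|\le B$. Define

$$\Psi_a(n,d)=\max_{k\ge0}\ \frac{a^k}{k!}\min\Big\{1,\ \frac1n\Big(\frac dn\Big)^k\Big\}.$$

**Theorem 3** (Isotropic Gaussians). *For all $n,d\ge1$, with constants depending only on $B$,*

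$$c\,\Psi_c(n,d)\le R_G(n,d)^2\le C\,\Psi_C(n,d).$$

In particular, $R_G\asymp n^{-1/2}$ as $n\to\infty$ exactly when $d=O(n)$. Hence $O(d+\varepsilon^{-2})$ samples always suffice for isotropic Gaussians, which improves on $O(d/\varepsilon^2)$. The consequences for $n\ll d$ are as follows.

**Corollary 1.** *Let $L\ge e^{2B^2}$.*

*(i) As $n\to\infty$ with $d=d_n$, each of $R_\kappa$ and $R_G$ tends to zero if and only if $\limsup\log d/\log n\le1$.*

*(ii) Let $n\ge C$ and $d\ge n\log^2n$, and put $J=\log n/\log(d/n)$. Then*

$$R_0(n,d)\asymp\min\Big\{1,\frac{\log(d/n)}{\log n}\Big\},\qquad ce^{-CJ}\le R_\kappa(n,d)\le Ce^{-cJ}\quad(\kappa>0).$$

*(iii) Write $n^*(d,\varepsilon)=d^{1-s(d,\varepsilon)}$. As $\varepsilon\to0$, both $\liminf_{d\to\infty}s(d,\varepsilon)$ and $\limsup_{d\to\infty}s(d,\varepsilon)$ behave as in the table.*

| Model | Saving $s$ in the exponent |
|---|---|
| Isotropic Gaussians | $\{1/2+o(1)\}\log\log(1/\varepsilon)/\log(1/\varepsilon)$ |
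| Unknown $P$, $\kappa>0$ | $\Theta(1/\log(1/\varepsilon))$ |
| Unknown $P$, $\kappa=0$ | $\Theta(\varepsilon)$ |

## 4 Applications

### 4.1 Treatment effects

Consider $n$ independent observations of covariates, a binary treatment and a bounded outcome. Assume unconfoundedness and a logistic propensity score whose slope has norm at most $B$. Suppose that the marginal treatment probability is bounded away from zero and one, and that the covariate law in each arm satisfies C2 and C3.

By Bayes' rule, the two covariate laws satisfy (1). Given the treatments, the arms are independent samples. Both have size of order $n$, except with exponentially small probability. Algorithm 1 therefore estimates the mean untreated outcome of the treated population and, with the roles exchanged, the mean treated outcome of the untreated population. The other components of the average treatment effect are estimated by sample means.

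The average treatment effect is thus estimated consistently whenever $d\le n^{1+o(1)}$. This includes every proportional regime, and needs no outcome model, Gaussian design or known covariance.

### 4.2 Gaussians with different covariances

Let the two populations be $N(\mu_0,\Sigma_0)$ and $N(\mu_1,\Sigma_1)$ on $\mathbb R^p$, with $|\mu_0|$, $\|\Sigma_0\|$ and $\|\Sigma_0^{-1}\|$ bounded. Model (1) holds for the features $(x,xx^\top)$, which have dimension $d=p(p+3)/2$.

For symmetric $M$, the training variance of $a^\top x+x^\top Mx$ is

$$|\Sigma_0^{1/2}(a+2M\mu_0)|^2+2\|\Sigma_0^{1/2}M\Sigma_0^{1/2}\|_F^2\asymp|a|^2+\|M\|_F^2.$$

So C2 holds with $\kappa>0$ after a constant rescaling. A centered Gaussian quadratic $g$ of variance at most $1/16$ has $\mathsf Ee^g\le e^{1/16}$, by diagonalization. So C3 holds with $B=1/8$ and $L=2$. Finally, C1 holds when $|\mu_1-\mu_0|+\|\Sigma_1^{-1}-\Sigma_0^{-1}\|_F$ is below a small constant. For such pairs, Theorem 1 gives the subquadratic sample size $O_\varepsilon(p^{2-c/\log(1/\varepsilon)})$.

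## 5 Concluding remarks

Correcting a mean for a log-linear covariate shift takes polynomially fewer samples than learning the shift, at every fixed accuracy. The threshold for consistency is the same for isotropic Gaussians as for an unknown light-tailed distribution. The rates in the two settings differ.

Two gaps remain for unknown $P$. Our bounds are matched only for $d\ge n\log^2n$, and for $\kappa>0$ they match only up to the constant in the exponent. The constants produced by analytic continuation are also large, and we make no claim about the performance of Algorithm 1 at moderate sample sizes.

## Appendix

### Proof of Theorem 1

**Step 1: moment bounds.** Put $Z=\Sigma^{-1/2}(X-\mu)$ and $\theta_0=\Sigma^{1/2}\beta$, so $|\theta_0|\le B$. By C3, $\|u^\top Z\|_{L^j(P)}\le Cj$ for unit vectors $u$ and $j\ge1$.

We have $dQ/dP=e^{\theta_0^\top Z}/\mathsf Ee^{\theta_0^\top Z}$, and the denominator is at least one. Hence $\mathsf E_P(dQ/dP)^2\le L$. By Cauchy–Schwarz, the same moment bound holds under $Q$, and $|\Sigma^{-1/2}(\nu-\mu)|\le\sqrt L$. Since $\Sigma\preceq I$,

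$$\|u^\top(X-\tilde X)\|_{L^j}\le Cj|u|.\tag{7}$$

Jensen's inequality gives $F(\beta)\ge e^{-B\sqrt L}$.

Define $M(\theta)=F(\Sigma^{-1/2}\theta)$ and $M_Y(\theta)=F_Y(\Sigma^{-1/2}\theta)$. Both are holomorphic and bounded by $C$ on the complex ball $|\theta|<2B$. By Cauchy's estimates, their first three derivatives are bounded by $C$, as multilinear forms, on $|\theta|\le3B/2$.

Let $V=\Sigma^{-1/2}W$. For real $|\theta|\le B$ and a real unit vector $u$,

$$1\le\{\mathsf E(u^\top V)^2\}^2\le\mathsf E\{(u^\top V)^2e^{\theta^\top V}\}\;\mathsf E\{(u^\top V)^2e^{-\theta^\top V}\}.$$

The last factor is at most $C$. Thus $\nabla^2M(\theta)\succeq cI$ on this real ball.

**Step 2: the path for complex penalties.** With $\theta=\Sigma^{1/2}b$ and $\Omega=\Sigma^{-1}\succeq I$, equation (3) reads

$$\nabla M(\theta)+\lambda\Omega\theta=0.\tag{8}$$

For $r>0$, let $\theta_r$ be the unique real minimizer of $M(\theta)+r\theta^\top\Omega\theta/2$. By (2), $\theta_0$ minimizes $M$. Comparing objective values gives $\theta_r^\top\Omega\theta_r\le\theta_0^\top\Omega\theta_0\le B^2$ and $M(\theta_r)-M(\theta_0)\le rB^2/2$. Therefore

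$$|\theta_r|\le B,\qquad|\theta_r-\theta_0|\le C\sqrt r.\tag{9}$$

The vector $\theta_r$ is the only real solution of (8) at $\lambda=r$. It is continuous in $r$ by the implicit function theorem.

Now let $\lambda=re^{i\varphi}$ with $|\varphi|<\pi$. Put $\chi=\cos(\varphi/2)$, $H=\nabla^2M(\theta_r)$ and $S=H+r\Omega$. For $v\in\mathbb C^d$,

$$\mathrm{Re}\{e^{-i\varphi/2}v^*(H+\lambda\Omega)v\}=\chi\,v^*Sv.$$

Since $S\succeq cI$, it follows that for every $g\in\mathbb C^d$,

$$|(H+\lambda\Omega)^{-1}g|\le C|S^{-1/2}g|/\chi\le C|g|/\chi.\tag{10}$$

The vector $\theta_r+v$ solves (8) exactly when $v$ is a fixed point of

$$v\mapsto-(H+\lambda\Omega)^{-1}\{(e^{i\varphi}-1)r\Omega\theta_r+E_r(v)\},\tag{11}$$

where $E_r(v)=\nabla M(\theta_r+v)-\nabla M(\theta_r)-Hv$.

We have $E_r(0)=0$, and $E_r$ is $C\varrho$-Lipschitz on the ball of radius $\varrho\le B/2$. By (10), the map (11) is $1/2$-Lipschitz on the ball of radius $c_0\chi$, for a small constant $c_0\le B/2$.

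Next, $|S^{-1/2}r\Omega\theta_r|\le B\sqrt r$ because $S\succeq r\Omega$. The same quantity is at most $C$ because $r\Omega\theta_r=-\nabla M(\theta_r)$. So (11) sends zero to a vector of norm at most $C|\varphi|\min(1,\sqrt r)/\chi$. For a small constant $\eta$, this norm is at most $c_0\chi/4$ on the open set

$$\mathcal D_1=\{re^{i\varphi}:\ r>0,\ |\varphi|<\pi,\ |\varphi|\min(1,\sqrt r)<\eta\cos^2(\varphi/2)\}.$$

For $\lambda\in\mathcal D_1$, the map therefore has a unique fixed point in the ball, of norm at most $c_0\chi/2$. The Jacobian of (8) is invertible there, because the derivative of (11) has norm at most $1/2$. The center $\theta_r$ and the radius $c_0\chi$ vary continuously with $\lambda$. By uniqueness and the implicit function theorem, the resulting solution $\theta(\lambda)$ is holomorphic on $\mathcal D_1$. With (9), it satisfies

$$|\theta(\lambda)|\le3B/2,\qquad|\theta(\lambda)-\theta_0|\le C\sqrt r/\cos(\varphi/2).\tag{12}$$

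We enlarge the domain at both ends. For $|z|$ below a constant $z_0$, the map $b\mapsto-z\nabla F(b)$ is a contraction of the complex ball $|b|\le B$. This gives a holomorphic solution on $\mathcal D_\infty=\{|\lambda|>1/z_0\}\cup\{\infty\}$, and it justifies (4).

If $\kappa>0$, then $\|\Omega\|\le1/\kappa$. The map

$$v\mapsto-\nabla^2M(\theta_0)^{-1}\{\lambda\Omega(\theta_0+v)+E_0(v)\}$$

is then a contraction of a small ball for $|\lambda|$ below a constant $\lambda_0<1/z_0$. This gives a holomorphic solution on $\mathcal D_0=\{|\lambda|<\lambda_0\}$. If $\kappa=0$, set $\mathcal D_0=\emptyset$.

These two solutions are real for real $\lambda$, so they equal $\theta_r$ at positive $\lambda=r$. The intersection of either disc with $\mathcal D_1$ is connected, since each of its points is joined to the positive axis by a circular arc inside it. By the identity theorem, the solutions agree on the overlaps.

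We conclude that $\Phi(\lambda)=M_Y\{\theta(\lambda)\}$ is holomorphic and bounded by $C$ on $\mathcal D=\mathcal D_0\cup\mathcal D_1\cup\mathcal D_\infty$. This open subset of the Riemann sphere depends only on $(B,L,\kappa)$. It contains $(0,\infty]$, and it also contains $0$ when $\kappa>0$.

**Step 3: the approximation error.** Put $\lambda(w)=y(w)/\{1-y(w)\}$ and $G(w)=\Phi\{\lambda(w)\}$. Near zero, $G(w)=\sum_ka_kz(w)^k$. Since $z(0)=0$, definition (6) gives

$$\sum_{k\le K}\omega_ka_k-F_Y(\beta)=\binom{K+q}q^{-1}[w^K]\frac{G(w)-F_Y(\beta)}{(1-w)^{q+1}}.\tag{13}$$

We show that this is $O(e_K)$.

*Case $\kappa>0$.* Let $\rho=1+1/(2A)$. For $|w|\le\rho$, the number $1+A(1-w)$ has real part at least $1/2$ and modulus at most $2e^{1/h}$. Hence $y(w)$ lies within $2h$ of $[0,1]$. The set of $y$ with $y/(1-y)\in\mathcal D$ is an open neighborhood of $[0,1]$.

For small $h$, the function $G$ is therefore holomorphic and bounded by $C$ on $|w|\le\rho$, and $G(1)=F_Y(\beta)$. Expression (13) equals $-\sum_{j>K}[w^j]G(w)$, which is $O(\rho^{-K})$ by Cauchy's estimates.

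*Case $\kappa=0$.* We claim that, for small $h$, the function $G$ is holomorphic on $|w|<1$ and

$$|G(w)-F_Y(\beta)|\le C\frac{|1-w|^2}{1-|w|}.\tag{14}$$

Write $v=A\sqrt{1-w}$, $\ell=\log(1+v)=\ell_1+i\ell_2$ and $x=h\ell$, so that $y=x^4$. Then $|\arg v|<\pi/4$. The formula $\ell=\int_0^1v/(1+tv)\,dt$ gives

$$|\ell|\le|v|,\qquad|\arg\ell|\le|\arg v|.\tag{15}$$

The inequality $\mathrm{Re}\,v\ge|\mathrm{Im}\,v|$ gives

$$\ell_1\ge-\log(\cos\ell_2-\sin|\ell_2|)=\int_0^{|\ell_2|}\tan(\pi/4+t)\,dt\ge|\ell_2|+\ell_2^2.$$

Thus $\ell_1\ge|\ell|/\sqrt2$. Separating the cases $|\ell_2|\le\ell_1/2$ and $|\ell_2|>\ell_1/2$ also gives $\ell_1-|\ell_2|\ge\min(\ell_1/2,\ell_1^2/4)$. Consequently,

$$\cos(2\arg\ell)=\frac{\ell_1^2-\ell_2^2}{|\ell|^2}\ge\frac{\ell_1-|\ell_2|}{|\ell|}\ge\frac{\min(1,|\ell|)}8.\tag{16}$$

Fix $x_0\le1/2$ with $512\pi x_0^2<\eta$, and take $h\le x_0$.

Suppose first that $|x|\le x_0$. By (16), $\cos(2\arg\ell)\ge|x|/(8x_0)\ge2|x|^4$. Write $\lambda(w)=re^{i\varphi}$ with $\varphi=4\arg\ell-\arg(1-x^4)$. Then $\sqrt r\le2|x|^2$ and $|\varphi|/2\le2|\arg\ell|+|x|^4<\pi/2$. Hence

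$$\cos(\varphi/2)\ge\tfrac12\cos(2\arg\ell)\ge|x|/(16x_0).$$

It follows that $|\varphi|\sqrt r/\cos^2(\varphi/2)\le512\pi x_0^2<\eta$, so $\lambda(w)\in\mathcal D_1$. By (12) and (15),

$$|G(w)-F_Y(\beta)|\le\frac{C|x|^2}{\cos(2\arg\ell)}\le\frac{C|1-w|}{\cos\{\arg(1-w)\}}=\frac{C|1-w|^2}{\mathrm{Re}(1-w)}.$$

This implies (14).

Suppose next that $|x|>x_0$. Then $x_0/2\le\mathrm{Re}\,x\le1+h$ and $|\mathrm{Im}\,x|\le h$. The set of $x$ with $x^4/(1-x^4)\in\mathcal D$ is an open neighborhood of $[x_0/2,1]$. So for small $h$ we have $\lambda(w)\in\mathcal D$ and $|G(w)|\le C$. By (15), $|1-w|\ge\{x_0/(hA)\}^2$, and (14) follows again. This proves the claim.

Apply Cauchy's formula to (13) on the circle $|w|=K/(K+1)$. There $|w|^{-K}\le e$, and the average of $|1-w|^{-2}$ equals $(1-|w|^2)^{-1}\le K+1$. By (14), the coefficient in (13) is $O(K^2)$. Division by $\binom{K+3}3$ gives $O(1/K)$.

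**Step 4: the variance of a tree statistic.** The tree with no edges has variance at most $1/m$. Fix a tree $T$ with $1\le k\le K$ edges. Call $(X_{v,i},Y_{v,i},(\tilde X_{v,e,i})_{e\ni v})$ a block at $v$. All blocks are independent. The statistic $\hat t(T)$ is the average, over all choices of one block per vertex, of the kernel

$$\psi=Y_{\rm root}\prod_{e=uv}W_{u,e}^\top W_{v,e}.$$

This kernel is affine in each unlabeled point, so $\mathsf E\hat t(T)=t(T)$.

For a set $\mathcal S$ of vertices, let $\psi_{\mathcal S}$ be the conditional expectation of $\psi$ given the blocks in $\mathcal S$. The Hoeffding decomposition gives

$$\mathrm{Var}\,\hat t(T)\le\sum_{\mathcal S\ne\emptyset}m^{-|\mathcal S|}\,\mathsf E\psi_{\mathcal S}^2.\tag{17}$$

We show that

$$\mathsf E\psi_{\mathcal S}^2\le(Ck)^{4k}d^{|\mathcal S|-1}.\tag{18}$$

By (7) and Hölder's inequality, for deterministic vectors $g_e$,

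$$\Big\|\prod_{e\ni v}g_e^\top W_{v,e}\Big\|_{L^2}\le A_v\prod_{e\ni v}|g_e|,\qquad A_v=(Ck)^{\deg v}.\tag{19}$$

Let $Y_v^*$ be the label if $v$ is the original root, and one otherwise. Now root the tree at a vertex $o\in\mathcal S$. For $v\ne o$ with parent edge $e$, define recursively

$$N_v=Y_v^*W_{v,e}\prod_{u\text{ a child of }v}W_{v,uv}^\top N_u,$$

where this expression is averaged over the block at $v$ if $v\notin\mathcal S$. By multilinearity, $\psi_{\mathcal S}=Y_o^*\prod_uW_{o,ou}^\top N_u$.

The vectors $N_u$ at the children of $v$ are independent of each other and of the block at $v$. If $v\notin\mathcal S$, testing against a unit vector in (19) gives $|N_v|\le A_v\prod_u|N_u|$. If $v\in\mathcal S\setminus\{o\}$, summing the square of (19) over the $d$ coordinate vectors gives

$$\mathsf E|N_v|^2\le dA_v^2\prod_u\mathsf E|N_u|^2.$$

At $o$ there is no parent edge, so no factor $d$ appears. Multiplying these bounds and using $\sum_v\deg v=2k$ proves (18).

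Since $m\ge n/(4K)$, (17) and (18) give

$$\mathrm{Var}\,\hat t(T)\le(Ck)^{4k}\,\frac{k+1}m\Big(1+\frac dm\Big)^k\le\frac{\{CK^5(1+d/n)\}^K}n.$$

**Step 5: conclusion.** Cauchy's estimate on a small fixed circle, where $|z(w)|\le1$, gives $|\omega_k|\le C^K$. There are at most $C^K$ trees. Steps 3 and 4 therefore bound $\mathsf E|\hat F_Y-F_Y(\beta)|$ by the expression in the theorem. The same bound holds for $\hat F$.

Finally, separating the cases where $|\hat F-F(\beta)|$ is above and below $F(\beta)/2$ gives

$$|\hat\tau-\tau|\le4\{|\hat F_Y-F_Y(\beta)|+|\hat F-F(\beta)|\}/F(\beta).$$

Since $F(\beta)\ge c$, the theorem follows. ∎

### Proof of Theorem 2

We use two known facts. The first is Le Cam's bound. If $\tau=\tau_0$ under one prior and $\tau=-\tau_0$ under another, and the two laws of the data are within $1/2$ in total variation, then the minimax risk is at least $|\tau_0|/2$.

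The second is the subadditivity of entropy on the sphere, proved by Carlen *et al.* (2004) for coordinates and by Barthe *et al.* (2006) for subspaces. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^p$. Let $\Pi_1,\dots,\Pi_r$ be the projections onto mutually orthogonal subspaces. Then every probability law $\rho$ on the sphere satisfies

$$\sum_{j=1}^r\mathrm{KL}(\Pi_j\rho\,\|\,\Pi_j\sigma)\le2\,\mathrm{KL}(\rho\,\|\,\sigma),\tag{20}$$

where $\Pi_j\rho$ is the image law.

**Step 1: the two priors.** The covariance below is block tridiagonal, like the hard quadratics of first-order optimization (Nemirovski and Yudin, 1983). Set

$$p=\Big\lfloor\frac d{2k+1}\Big\rfloor,\qquad\gamma=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},\qquad\Lambda=\sum_{l=0}^{2k}\gamma^l,\qquad\delta=\frac B{2\Lambda^{3/2}}.$$

We use $2k+1$ blocks of $p$ coordinates. Any remaining coordinates are independent standard normal variables in both populations.

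Draw $u_0\sim\sigma$ and independent Haar orthogonal matrices $U_1,\dots,U_{2k}$. Put $u_l=U_lu_{l-1}$. For $\xi=(\xi_0,\dots,\xi_{2k})$, define

$$(\Gamma\xi)_0=\xi_0,\qquad(\Gamma\xi)_l=\xi_l-\gamma U_l\xi_{l-1}\quad(l\ge1).$$

Let $\xi$ be standard normal. Take $P$ to be the law of $\Gamma\xi/(1+\gamma)$, and $Q$ the law of $\{\Gamma\xi+(\delta u_0,0,\dots,0)\}/(1+\gamma)$.

The matrix $\Gamma$ is invertible, its singular values lie in $[1-\gamma,1+\gamma]$, and $\|\Gamma^{-1}\|\le\Lambda$. Hence C2 holds, and C3 holds because $P$ is Gaussian.

In the coordinates $\xi(x)=(1+\gamma)\Gamma^{-1}x$, the shift from $P$ to $Q$ is $g=(\delta\gamma^lu_l)_l$. Thus (1) holds with $\beta=(1+\gamma)\Gamma^{-\top}g$. We have $|\beta|\le2\Lambda\cdot\delta\sqrt\Lambda=B$, which is C1.

For $s\in\{-1,1\}$, take the labels

$$Y=\mathrm{sign}\Big\{s\sum_{l=k}^{2k}u_l^\top\xi_l(X)\Big\}.$$

Under $Q$, the sum is normal with mean $\delta\sum_{l=k}^{2k}\gamma^l$ and variance $k+1$. So $\tau=s\tau_0$ for a nonrandom $\tau_0$, and

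$$\tau_0\ge\frac{c\,\delta}{\sqrt{k+1}}\sum_{l=k}^{2k}\gamma^l .$$

If $\kappa>0$, then $\Lambda\le C$ and $\tau_0\ge ce^{-Ck}$. If $\kappa=0$, then $\gamma=1$, $\Lambda=2k+1$ and $\tau_0\ge c/k$. It remains to show that the data do not reveal $s$.

**Step 2: a more informative experiment.** Let $\Gamma_0$ be the $(2k+1)\times(2k+1)$ lower bidiagonal matrix with diagonal $1$ and subdiagonal $-\gamma$. Let $e_0$ be the first coordinate vector. Since $|\Gamma_0^{-1}e_0|^2\le\Lambda$, the tridiagonal matrix

$$\Gamma_0\Gamma_0^\top-(2\Lambda)^{-1}e_0e_0^\top$$

is positive definite. Its Cholesky factor is lower bidiagonal. Denote its diagonal entries by $\alpha_l$ and its subdiagonal entries by $\alpha_l'$.

Comparing means and covariances shows that $(1+\gamma)\tilde X_i$ can be generated with blocks

$$D_i+\alpha_0\zeta_{0,i},\qquad\alpha_l\zeta_{l,i}+\alpha_l'U_l\zeta_{l-1,i}\quad(l\ge1).$$

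Here the $\zeta_{l,i}$ are independent standard normal vectors, and the $D_i$ are independent $N\{\delta u_0,(2\Lambda)^{-1}I\}$ vectors given $u_0$.

Let $\xi_{l,i}$ be the normal vectors that generate the training sample. Let $V_l$ be the $p\times2n$ matrix with columns $\xi_{l-1,i}$ and $\zeta_{l-1,i}$, $i\le n$. Define

$$\mathcal O_l=\big(D_1,\dots,D_n,\ (V_j,U_jV_j)_{1\le j\le l}\big).$$

Both samples can be generated from $(\mathcal O_k,su_k)$ by a rule that does not depend on $s$. Indeed, the remaining matrices $U_l$, $l>k$, and the remaining normal vectors are independent of this pair. The labels need only these vectors and $su_l=U_l\cdots U_{k+1}(su_k)$ for $l\ge k$.

**Step 3: loss of information along the chain.** Each $u_l$ has law $\sigma$. Let $I_l$ be the mutual information between $u_l$ and $\mathcal O_l$. Comparing the law of $D_i$ with the centered normal law gives

$$I_0\le n\delta^2\Lambda\le nB^2/4.$$

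Put $r=\lfloor p/(2n)\rfloor$. If $d\ge24kn$, then $r\ge d/(12kn)\ge2$. We claim that

$$I_l\le(2/r)I_{l-1}.\tag{21}$$

Let $\rho$ be the conditional law of $u_{l-1}$ given $\mathcal O_{l-1}$. The pair $(V_l,U_l)$ is independent of $(u_{l-1},\mathcal O_{l-1})$, so $\rho$ is also the conditional law given $\mathcal O_l$.

Let $\Pi$ project onto the column space $E$ of $V_l$. Given $\mathcal O_l$ and $u_{l-1}$, the matrix $U_l$ is uniform among the orthogonal matrices with the observed restriction to $E$. Therefore

$$u_l=U_l\Pi u_{l-1}+\sqrt{1-|\Pi u_{l-1}|^2}\;v,$$

where $v$ is uniform on the unit sphere of $(U_lE)^\perp$.

Given $\mathcal O_l$, this is a Markov kernel that depends on $u_{l-1}$ only through $\Pi u_{l-1}$. It preserves $\sigma$, since it is an average of orthogonal maps. The data processing inequality gives

$$I_l\le\mathsf E\,\mathrm{KL}(\Pi\rho\,\|\,\Pi\sigma).$$

The subspace $E$ is uniformly distributed and independent of $\rho$. It has the same law as each member of a randomly rotated family of $r$ mutually orthogonal subspaces of dimension $2n$. Averaging (20) over that rotation and over $\rho$ proves (21).

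Consequently,

$$I_k\le\frac{nB^2}4\Big(\frac{24kn}d\Big)^k\le\frac18$$

when $d\ge Ck\,n^{1+1/k}$ with $C=24\max(1,2B^2)$.

For either sign $s$, the law of $(\mathcal O_k,su_k)$ has divergence $I_k$ from $\mathrm{Law}(\mathcal O_k)\otimes\sigma$. By Pinsker's inequality, each is within $1/4$ of this product law in total variation. The two laws of the data are therefore within $1/2$, and Le Cam's bound completes the proof. ∎

### Proof of Theorem 3

**Upper bound.** We may assume $n\ge2$. Here $\beta=\nu-\mu$ and $W\sim N(-\beta,I)$. We have

$$F_Y(\beta)=\sum_{k\ge0}g_k(\beta,\nu),\qquad g_k(b,v)=\frac1{k!}\mathsf E\big[Y\{b^\top(X-v)\}^k\big].$$

Gaussian moment bounds give $g_k(\beta,\nu)^2\le C^k/k!$.

Let $m=\lfloor n/2\rfloor$ and $s^2=2/m$. The difference of the means of $m$ test points and $m$ training points gives $\hat\beta\sim N(\beta,s^2I)$. The mean of $m$ other test points, with added independent noise, gives $\hat\nu\sim N(\nu,s^2I)$. Let $\bar g_k$ be the empirical version of the polynomial $g_k$, computed from $m$ other labeled points.

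We use the classical unbiased estimator of a polynomial in a normal mean; see, for example, Cai and Low (2011). If $g$ is a real polynomial and $\hat\vartheta\sim N(\vartheta,s^2I)$, let $\hat g$ be the average of $g(\hat\vartheta+is\xi)$ over a standard normal vector $\xi$. Then

$$\mathsf E\hat g^2=\mathsf E|g(\vartheta+s\zeta)|^2,\qquad\mathsf E|g(\vartheta+s\zeta)-g(\vartheta)|^2\le s^2\,\mathsf E|\nabla g(\vartheta+s\zeta)|^2,\tag{22}$$

where $\zeta$ is standard complex normal. To check this, expand $g$ in monomials centered at $\vartheta$. The estimator turns the monomial with multi-index $j$ into a scaled Hermite polynomial. These polynomials and the variables $(s\zeta)^j$ both form orthogonal families with squared norms $s^{2|j|}j!$, and both statements follow.

Let $\hat g_k$ be this estimator applied to $\bar g_k$ at $(\hat\beta,\hat\nu)$. Put $b=\beta+s\zeta$, $v=\nu+s\zeta'$ and $U=b^\top(X-v)$, where $\zeta,\zeta'$ are independent standard complex normal vectors. Apply the first part of (22) to $\bar g_k-g_k(\beta,\nu)$, conditionally on the labeled points. Then apply the second part to $g_k$. This gives

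$$\mathsf E\{\hat g_k-g_k(\beta,\nu)\}^2\le\frac{\mathsf E|U|^{2k}}{m\,(k!)^2}+s^2\,\mathsf E|\nabla g_k(b,v)|^2.\tag{23}$$

Let $\varrho=\max(1,d/n)$ and $1\le k\le n$. Since $\mathsf E|\zeta|^{2k}\le(d+k)^k$, the $L^{2k}$ norms of $|b|$ and $s|\zeta'|$ are at most $C\sqrt\varrho$. Conditioning on $b$ gives $\|U\|_{L^{2k}}\le C\sqrt{k\varrho}$. Since $\mathsf EWW^\top\preceq(1+B^2)I$,

$$|\nabla g_k(b,v)|\le\frac{C+s|\zeta'|+|b|}{(k-1)!}\,\big\{\mathsf E_X|U|^{2k-2}\big\}^{1/2}.$$

By Hölder's inequality, (23) is at most $C^{k+1}\varrho^k/(k!\,n)$. This bound also holds for $k=0$.

Estimate $F_Y(\beta)$ by the sum of $\hat g_k$ over the indices with $k\le n$ and $\varrho^k\le n$. Every term, whether retained or dropped, has mean squared error at most

$$\frac{C^{k+1}}{k!}\min\{1,\varrho^k/n\}.$$

For $k>n$, this uses $n\le2^k$. Sum the square roots, enlarging $C$ to extract a factor $2^{-k}$. The total error is at most $C\sqrt{\Psi_C}$ when $d\ge n$, and at most $C/\sqrt n\le C\sqrt{\Psi_C}$ when $d<n$. The same holds for $F(\beta)=e^{-|\beta|^2/2}$. We finish with the clipped ratio, as in Step 5 of the proof of Theorem 1.

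**Lower bound.** Labels independent of $X$, with means $\pm c/\sqrt n$, give $R_G^2\ge c/n$. This covers the term $k=0$. It also covers all $d\le\max(1,B^2)n$, because $\Psi_1\le e^{d/n}/n$. Assume from now on that $d$ is larger, and fix $k\ge1$. We use a hidden direction with matched moments, in the manner of Diakonikolas *et al.* (2017).

Let $\xi$ be a standard normal scalar, and let $H_j$ be the orthonormal Hermite polynomials. We first find $g:\mathbb R\to[-1,1]$, orthogonal to $H_0,\dots,H_{k-1}$, such that

$$\mathsf Eg(\xi+B)\ge c^k/\sqrt{k!}.\tag{24}$$

By $L^1$–$L^\infty$ duality, the largest possible value is the $L^1$ distance from

$$e^{B\xi-B^2/2}=\sum_jB^jH_j(\xi)/\sqrt{j!}$$

to the polynomials of degree less than $k$. Let $\phi$ be the difference between this function and any such polynomial. Then $\|\phi\|_2\ge B^k/\sqrt{k!}$.

Gaussian hypercontractivity states that $\|\pi\|_4\le3^{j/2}\|\pi\|_2$ for a polynomial $\pi$ of degree at most $j$ (Janson, 1997, Chapter 5). Applying it to the low-degree part of $\phi$ and to each remaining term gives

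$$\|\phi\|_4\le3^{k/2}\|\phi\|_2+\sum_{j\ge k}\frac{(\sqrt3B)^j}{\sqrt{j!}}\le C3^{k/2}\|\phi\|_2 .$$

Hölder's inequality gives $\|\phi\|_1\ge\|\phi\|_2^3/\|\phi\|_4^2\ge c\,3^{-k}B^k/\sqrt{k!}$. This proves (24).

Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Take $P=N(0,I)$, $Q=N(Bu,I)$, and labels in $\{-1,1\}$ with

$$\mathsf E(Y\mid X)=\pm a\,g(u^\top X),\qquad a^2=c_1^k\min\{1,(d/n)^k/n\},$$

where $c_1$ is a small constant. The targets under the two signs are $\pm a\,\mathsf Eg(\xi+B)$.

Compare either law of the data with the law in which the labels are replaced by independent fair signs. Let $u,u'$ be conditionally independent draws from the posterior given the test sample, and put $\rho=u^\top u'$. The Hermite expansion gives $|\mathsf E_X\,g(u^\top X)g(u'^\top X)|\le|\rho|^k$. The second moment of the likelihood ratio is therefore

$$\mathsf E\{1+a^2\mathsf E_X\,g(u^\top X)g(u'^\top X)\}^n\le\mathsf E\exp(na^2|\rho|^k).\tag{25}$$

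The prior and the test likelihood factor over coordinates. So $\rho$ is an average of $d$ independent, identically distributed signs. With $t=B\sqrt{n/d}\le1$, their mean is

$$\rho_0=\mathsf E\tanh^2(t^2+t\xi)\le2B^2n/d.$$

Put $\Delta=\sqrt d\,|\rho-\rho_0|$. Hoeffding's inequality gives $\mathsf P(\Delta>x)\le2e^{-x^2/2}$. Also,

$$na^2|\rho|^k\le(4B^2c_1)^k+2^kna^2|\rho-\rho_0|^k.$$

If $k\ge2$, the last term is at most $(4c_1)^k\Delta^2$, since $|\rho-\rho_0|\le2$ and $n\le d$. If $k=1$, it is at most $2c_1\Delta$, since $\min(n,d/n)\le\sqrt d$.

For small $c_1$, the exponent in (25) is thus at most $Cc_1(1+\Delta^2)$, uniformly in $k$, and (25) is at most $5/4$. Each law of the data is then within $1/4$ of the reference law in total variation. Le Cam's bound and (24) give $R_G\ge a\,c^k/(2\sqrt{k!})$. Maximizing over $k$ proves the theorem. ∎

### Proof of Corollary 1

(i) If $d\le n^{1+o(1)}$, the second term in Theorem 1 tends to zero for each fixed $K$. Letting $K\to\infty$ gives $R_\kappa\to0$, and $R_G\le R_\kappa$. Conversely, suppose that $d\ge n^{1+1/k}$ along a subsequence, for some fixed $k$. Then Theorem 3 bounds $R_G$, and hence $R_\kappa$, away from zero on that subsequence.

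(ii) We have $J\le\log n\le(d/n)^{1/2}$. Take $K=\lfloor J/8\rfloor$. If $K=0$, use $R_\kappa\le1$. Otherwise $CK^5(1+d/n)\le(d/n)^4$ for large $n$. The second term in Theorem 1 is then at most $n^{-1/4}\le e^{-J/4}$, which gives the upper bounds.

For the lower bounds, take $k=\lceil4J\rceil$. Then $k\,n^{1/k}\le5(d/n)^{3/4}$, so Theorem 2 applies for large $n$.

(iii) Choose the least $K$ with $Ce_K\le\varepsilon/2$. Theorem 1 gives $n^*\le C_\varepsilon d^{K/(K+1)}$. Choose the largest $k$ for which the bound in Theorem 2 exceeds $\varepsilon$. Then $n^*\ge\{d/(Ck)\}^{k/(k+1)}$. Both $K$ and $k$ are of order $\log(1/\varepsilon)$ when $\kappa>0$, and of order $1/\varepsilon$ when $\kappa=0$.

For isotropic Gaussians, Theorem 3 gives $n^*\ge d^{k/(k+1)}$ if $c^{k+1}/k!>\varepsilon^2$. It gives $n^*\le C_\varepsilon d^{K/(K+1)}$ if $\max_{j>K}C^{j+1}/j!\le\varepsilon^2$. By Stirling's formula, the best choices of $k$ and $K$ are both $\{2+o(1)\}\log(1/\varepsilon)/\log\log(1/\varepsilon)$. ∎
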